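\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{{\mathcal O}}
\newcommand{\qed}{\hfill $\square$ \smallskip}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\parskip 1ex

\title{Polynomial Latency at Full Load on Undirected Conflict Graphs\\ with Rational Individual Injection Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic distributed routing in synchronous networks in which interference is given by an undirected conflict graph on $n$ nodes.
An adversary with window~$w$ injects packets along fixed routes, and each route has an individual rate, which is a fraction with denominator at most~$w$.
We give an algorithm with packet latency $\cO(w\,d\,n^9m^3\log^7 w)$ for all such rates in the capacity region of the graph, \emph{including its boundary}.
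Here $d$ is the length of a longest route and $m$ is the largest number of routes through a node.
Nodes know $n$, their names and the round number, but neither the graph nor the adversary.
The only channel feedback a node gets is whether its own transmission succeeded.
It sends only packets, which carry their route and injection time.
A guarantee of this kind was known for the multiple access channel, which is the complete conflict graph, with nodes that listen in every round (Anantharamu, Chlebus and Rokicki).
We complement the algorithm with three negative results for the same model.
Latency has to be $\Omega(n^2/\log^4 n)$ on some graphs, even for $w\le\lg n$.
Stability is unattainable in general when interference may be one-way.
The local computations, which take exponential time in our algorithm, cannot be made polynomial unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}
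\label{sec:introduction}

An interference network consists of transmitters some pairs of which cannot be heard at the same time.
These pairs are the edges of the \emph{conflict graph}.
A complete conflict graph represents a multiple access channel.
A graph without edges represents the links of a wired store-and-forward network.
Wireless networks and input-queued switches give graphs between these extremes.

The transmissions that succeed in a round form an independent set.
Hence even a centralized scheduler can sustain traffic only if its rates lie in the convex hull of the independent sets, called the \emph{capacity region}.
The usual goal for a distributed algorithm is to keep queues stable when the rates are strictly inside this region.
The unused capacity then pays for collisions and control traffic, and performance bounds deteriorate as it vanishes.

On the boundary of the region, which we call \emph{full load}, there is no such reserve.
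A clique that receives one packet per round never recovers a wasted round, so it can afford only finitely many collisions in an infinite execution.
If an adversary may move the load freely among the nodes, then bounded packet latency at full load is impossible already on a channel with four nodes~\cite{CKR09}.
Anantharamu, Chlebus and Rokicki~\cite{ACR17} discovered that it becomes possible on a channel when every node has an individual injection rate, even if these rates are unknown.

Their algorithms rely on all the nodes hearing the same feedback in every round, which lets them keep identical estimates of the rates.
A general conflict graph offers no common view of this kind.
One may therefore ask whether bounded latency at full load is a consequence of individual rates, or a peculiarity of a single shared channel.
We show that it is a consequence of individual rates.
It is achievable on every undirected conflict graph, for multi-hop routes, and without listening to the channel.

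\paragraph{A summary of the results.}

We write $n$ for the number of nodes, $d$ for the length of a longest route, and $m$ for the largest number of routes through a node.
An adversary has a window~$w$ and assigns to each route a rate that is a fraction with denominator at most~$w$.
The adversaries of~\cite{ACR17} are a special case with $d=m=1$.

The main result is Theorem~\ref{thm:main}.
It gives a deterministic algorithm with packet latency
\[
\cO(w\,d\,n^9m^3\log^7 w)
\]
on every undirected conflict graph, against every such adversary whose rates lie in the closed capacity region.
The nodes know $n$, their names and the round number, and nothing about the graph or the adversary.
A node learns only the outcomes of its own transmissions.
It cannot transmit without a packet, and it attaches no control bits.
Packets carry their route and injection time, neither of which is needed when $d=1$.
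Each node takes part in $\cO(n^9m^3\log^7 w)$ collisions in the whole execution.
To our knowledge, no distributed algorithm was previously known to have bounded latency at full load on an arbitrary unknown conflict graph.
Table~\ref{table:comparison} places the result among earlier ones.

For single-hop traffic, the dependence on $w$ is optimal up to a polylogarithmic factor, because $w$ packets may be injected into a node at once.
The theorem also covers leaky-bucket adversaries, with rational rates up to full load and with real rates below it (Corollary~\ref{cor:bucket}).
For rational rates, this addresses the question about leaky-bucket adversaries raised in~\cite{ACR17}.

\begin{table}[t]
\caption{\label{table:comparison}
Distributed algorithms for interference networks.
The adversaries in \cite{GJK18} and \cite{CGJK20} are not restricted to individual rates of routes.
The algorithm in \cite{SST11} is randomized.}
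\begin{center}
\small
\begin{tabular}{lllll}
\hline
reference & conflict graph & load & channel feedback & guarantee\\
\hline\hline
\cite{GJK18} & complete & below full & own queue only & stability\\
\cite{ACR17} & complete & full, rational rates & in every round & latency $\cO(nw)$\\
\cite{CGJK20} & radio network, known & rates below $1/\chi$ & none & stability\\
\cite{SST11} & undirected, unknown & below full & senses neighbors & stability\\
this paper & undirected, unknown & full, rational rates & own outcomes only & polynomial latency\\
\hline
\end{tabular}
\end{center}
\end{table}

Three negative results delimit the main one.
They concern deterministic algorithms in the same model, and hold for single-hop traffic.
If interference may be one-way, then no algorithm is stable on all four-node networks at loads above $\frac45$ of full (Theorem~\ref{thm:one-way}).
Our algorithm uses exponential local computation, and polynomial latency with polynomial local computation would imply $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:np}).
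Finally, some graphs force latency $\Omega(n^2/\log^4 n)$ even though $w\le\lg n$ (Theorem~\ref{thm:quadratic}), so a polynomial dependence on $n$ is unavoidable.

\paragraph{Previous work.}

Deterministic broadcasting on a multiple access channel under adversarial injections was introduced by Chlebus, Kowalski and Rokicki~\cite{CKR12}.
For the global injection rate~$1$, they showed in~\cite{CKR09} that stability is achievable, while bounded latency is not when $n\ge4$.
For individual rates that sum to~$1$, the paper~\cite{ACR17} obtained latency $\cO(\min(n+w,w\log n))$ with either collision detection or control bits, and latency $\cO(nw)$ with neither.
On a channel whose nodes listen, these bounds remain better than ours.
We take from~\cite{ACR17} the principle of raising an estimate of a rate only on conclusive evidence, and the use of collisions to trigger updates.
Garncarek, Jurdzi\'nski and Kowalski~\cite{GJK18} achieved stability on a channel for every global rate below~$1$ with nodes that observe only their own queues.

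Adversarial routing with interference was studied by Kesselheim~\cite{Kes12}, Chlebus et al.~\cite{CCGJK17} and Cholvi et al.~\cite{CGJK20}.
The last of these papers considers radio networks with a common bound on the rates of all links.
It gives stability for rates below $1/(e(\Delta+1))$ without knowledge of the topology, and for rates below $1/\chi$ with such knowledge.
Here $\Delta$ is the maximum in-degree of the conflict graph and $\chi$ is its chromatic number.

\paragraph{Related work.}

Adversarial queuing originates with Borodin et al.~\cite{BKRSW01}.
For wired networks whose sessions have known individual rates, delay bounds go back to Parekh and Gallager~\cite{PG94}.
The max-weight policy of Tassiulas and Ephremides~\cite{TE92} is stable inside the capacity region.
Andrews, Jung and Stolyar~\cite{AJS07} showed that it remains stable at critical load for fixed traffic in a fixed network.
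Under interference, this policy selects transmitters by a global optimization over the current queue sizes.

Among distributed algorithms, polynomial backoff is stable on a channel for stochastic arrivals below full load~\cite{HLR96}.
Jiang and Walrand~\cite{JW10} and Shah, Shin and Tetali~\cite{SST11} gave randomized algorithms for the interior of the capacity region of an arbitrary conflict graph, in which nodes sense the transmissions of their neighbors.
Shah, Tse and Tsitsiklis~\cite{STT11} showed that low delay on general graphs is computationally hard; Theorem~\ref{thm:np} is a counterpart of their result in our model.
Duffy, Bordenave and Leith~\cite{DBL13} found conflict-free assignments from success-or-failure feedback, for a static problem and with an exponential bound on convergence time.
Deliberate collisions serve as a means of communication in multi-player bandit problems, see Boursier and Perchet~\cite{BP19}.
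A player there can signal at any time, whereas our nodes may lose their only packet at their first success.
The proof of Theorem~\ref{thm:quadratic} adapts the bit gadgets and the two-party argument that Censor-Hillel, Khoury and Paz~\cite{CKP17} used in the CONGEST model.

\paragraph{Document structure.}

Section~\ref{sec:technical} defines the model and explains how rates are estimated.
The negative results are collected in Section~\ref{sec:impossibilities}.
Section~\ref{sec:algorithm} presents and analyzes the algorithm.
Open questions are listed in Section~\ref{sec:conclusion}.

\section{Technical Preliminaries}
\label{sec:technical}

\paragraph{Interference networks.}

There are $n\ge2$ nodes, named $1,\ldots,n$, and an undirected \emph{conflict graph}~$G$ on them.
A node stands for a transmitter or a link.
A \emph{flow} is a route, that is, a sequence of distinct nodes.
A packet of a flow is injected into the first node of the route and moves to the next node with each successful transmission.
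It is \emph{delivered} when the last node transmits it successfully.
Traffic is \emph{single-hop} when every route consists of one node.

An execution starts with empty queues and proceeds in rounds $1,2,\ldots$, each of four steps:
\begin{enumerate}
\item[(1)] Every node either pauses or transmits one of its packets.
\item[(2)] A transmission \emph{succeeds} if no neighbor in $G$ transmits, and otherwise it \emph{fails}. The transmitter learns the outcome, and a successful packet leaves it. A pausing node gets no feedback.
\item[(3)] The packets injected or forwarded in this round reach their nodes.
\item[(4)] The nodes compute locally.
\end{enumerate}

The \emph{capacity region} $\Lambda(G)\subseteq[0,1]^n$ is the convex hull of the characteristic vectors of the independent sets of~$G$.
Lowering coordinates to non-negative values keeps a vector in $\Lambda(G)$.
Deleting edges from $G$ can only enlarge $\Lambda(G)$.

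\paragraph{Adversaries.}

An adversary has an integer \emph{window} $w\ge2$ and a set of flows.
Each flow $f$ has a \emph{rate} $\rho_f$, which is a positive fraction with denominator at most~$w$.
In any $t$ consecutive rounds, the adversary may inject at most $\rho_f\,(t+w)$ packets of~$f$.
It is free to inject fewer.
The \emph{load} of a node is the sum of the rates of the flows through it.
The adversary is \emph{admissible} if the vector of loads belongs to $\Lambda(G)$.
No algorithm can keep queues bounded against an adversary that is not admissible.

For an admissible adversary we have $m\le w$, since every rate is at least $1/w$.
We write $\lg$ for the binary logarithm and put $H=\lceil\lg w\rceil$, so that $w\le 2^H\le 2w-1$.

A \emph{share adversary} is single-hop and injects at most $s_x$ packets into a node $x$ in any $w$ consecutive rounds, where $s_x$ is an integer.
These are the adversaries of~\cite{ACR17}.
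They satisfy our definition with the rates $s_x/w$, and they are the only ones used in Section~\ref{sec:impossibilities}.

\paragraph{Algorithms and their performance.}

Algorithms are deterministic.
A node knows $n$, its name and the round number.
It can read the route and the injection round of each packet that reaches it, and it cannot write on packets.
Nodes keep their state after a successful transmission.
So the algorithms are not acknowledgment based in the sense of~\cite{ACR17}, a class shown there to be unstable at full load.

An algorithm is \emph{stable} if the queues are bounded in every execution.
Its \emph{packet latency} is the supremum, over all executions and packets, of the number of rounds from injection to delivery.

\paragraph{Algorithm design.}

We now describe how a node estimates rates, and how it turns what it knows into a schedule.
The adversary is assumed to be admissible.

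A node $x$ numbers the flows $1,\ldots,m_x$ in the order in which they first reach it.
A \emph{scale} is an integer $h\ge1$, and it stands for the guess that $w\le2^h$.
The \emph{demand} $\mu_{x,k}(h)$ is the least fraction $r\in[0,1]$ with denominator at most $2^h$ that has the following property:
for every interval $I$ of rounds, at most $r\,(|I|+2^h)$ of the packets of flow number $k$ that have reached $x$ were injected in~$I$.
If there is no such fraction, then $\mu_{x,k}(h)=2$.
The demand at scale $H$ never exceeds the rate of the flow.

Each node keeps a private \emph{log}, a binary string to which it occasionally appends a \emph{claim} $(k,h,r)$, where $r$ is the current value of $\mu_{x,k}(h)$.
Claims are written in a fixed prefix-free code, with $\cO(h+\log k)$ bits each.

There are two kinds of \emph{facts}: ``$\{x,y\}$ is an edge of $G$'' and ``bit number $p$ in the log of $x$ equals~$\beta$.''
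We fix an enumeration $\varphi_1,\varphi_2,\ldots$ of all the possible facts, true or not.
It begins with the edges and continues with the bits in the order of~$p$.
The \emph{knowledge} of a node is a finite set of facts.
It is initially empty, it only grows, and it includes all the bits of the node's own log.

A finite set $K$ of true facts determines the following objects.
The graph $G_K$ consists of the edges listed in~$K$.
A claim of $x$ is \emph{visible} if $K$ contains all the bits of the log of $x$ up to the end of this claim.
Let $r_{x,k}(h)$ be the largest $r$ in a visible claim $(k,h,r)$ of~$x$, or $0$ if there is none.
Let $r(h)$ be the vector with the coordinates $r_x(h)=\sum_k r_{x,k}(h)$.
The \emph{scale of $K$} is the least $h$ such that $r(h)\in\Lambda(G_K)$.
For this $h$, and with $e_x$ denoting a unit vector, define
\[
\sigma_x=\max\{\sigma\ge0 : r(h)+\sigma e_x\in\Lambda(G_K)\},
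\qquad
\lambda_x=r_x(h)+\frac{\sigma_x}{n}\, .
\]
We call $\sigma_x$ the \emph{slack} of $x$, and $\lambda_x$ its \emph{service rate}.
The next lemma uses the greedy rule familiar from the chairman assignment problem~\cite{Tij80}.

\begin{lemma}
\label{lem:schedule}
From $K$ one can compute a sequence $S_1,S_2,\ldots$ of independent sets of $G_K$ such that every node $x$ belongs to at least $\lambda_x c-(n+1)$ of any $c$ consecutive terms.
\end{lemma}

\begin{proof}
The vector $\lambda$ is the average of the $n$ vectors $r(h)+\sigma_xe_x$, so it lies in $\Lambda(G_K)$.
By Carath\'eodory's theorem, it is a convex combination of $g\le n+1$ independent sets, with some weights $\alpha_1,\ldots,\alpha_g$.
Choose such a combination by a fixed rule.

The \emph{deficit} of the $j$th set after $b$ terms is $\alpha_jb$ minus the number of times the set has been used.
The deficits sum to zero.
As the next term, take the first set that maximizes its deficit plus its weight.
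This maximum is positive, so all the deficits stay above~$-1$.
If $g'$ of the sets contain~$x$, then their total deficit always lies in $[-g',\,g-g']$.
Hence it changes by at most $n+1$ over any range of terms.
\end{proof}

We call this sequence the \emph{schedule of $K$}.

A node $x$ \emph{revises} its knowledge $K$ as follows.
With $h$ the scale of $K$, it divides its service rate among its flows by setting
\[
\lambda_{x,k}=r_{x,k}(h)+\frac{\sigma_x}{n\,m_x}\qquad\text{for }1\le k\le m_x .
\]
If $\mu_{x,k}(h)>\lambda_{x,k}$ for some $k$, then $x$ takes the least such $k$, appends the claim $(k,h,\mu_{x,k}(h))$ to its log, adds the new bits to $K$, and starts over.
Otherwise the revision is complete.

Granting a part of the slack in advance keeps the logs short, since a claim is made only when it uses up that part.

\begin{lemma}
\label{lem:logs}
As long as the knowledge of a node consists of true facts, its scale is at most $H$, and the node makes at most $3nmh$ claims at any scale~$h$.
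In particular, its revisions terminate and its log has $\cO(nmH^3)$ bits.
\end{lemma}

\begin{proof}
The value in a claim at scale $H$ is at most the rate of the flow.
So $r(H)$ is dominated by the vector of loads, which lies in $\Lambda(G)\subseteq\Lambda(G_K)$.
This bounds the scale by~$H$.

Suppose that $x$ makes $c\ge2$ claims at scale~$h$.
Let $r^j$ be the vector $r(h)$, and $\sigma^j$ the slack of $x$, just before the $j$th of them.
As $j$ increases, the vector $r^j$ grows and $G_K$ can only gain edges.
Therefore $r^j_x+\sigma^j$ does not increase.

The $j$th claim raises $r_x(h)$ by at least $\sigma^j/(nm)$.
It also raises it by at least $4^{-h}$, because distinct fractions with denominators at most $2^h$ differ by at least that much.
It follows that, for $j<c$,
\[
\sigma^{j+1}\le\Bigl(1-\frac1{nm}\Bigr)\sigma^j
\qquad\text{and}\qquad
\sigma^j\ge4^{-h}.
\]
Since $\sigma^1\le1$, we obtain $4^{-h}\le\sigma^{c-1}\le e^{-(c-2)/(nm)}$.
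Thus $c\le2+nmh\ln4\le3nmh$.
Each claim takes $\cO(H)$ bits, as $k\le m\le w$.
Summing over $h\le H$ gives the length of the log.
\end{proof}

We record two consequences of Lemma~\ref{lem:logs}, which hold as long as all knowledge is true.
First, there is an integer $F$ with
\[
m\le F=\cO(n^2mH^3)
\]
such that every fact known to any node is among $\varphi_1,\ldots,\varphi_F$.
The number $F$ occurs only in the analysis.
Second, when a revision is complete, we have $\mu_{x,k}(h)\le\lambda_{x,k}\le1$ and $h\le H$.
So, for every flow number $k$ and every interval~$I$,
\begin{equation}
\label{eq:conform}
\#\{\text{packets of this flow that have reached $x$ and were injected in $I$}\}\le\lambda_{x,k}\,(|I|+2^H).
\end{equation}

\section{Impossibilities and Lower Bounds}
\label{sec:impossibilities}

We first show that two features of the main result cannot be avoided: symmetric conflicts and expensive local computation.
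Then we bound latency from below.

\paragraph{Impossibility results.}

For the next theorem only, we also allow \emph{one-way interference} $x\to y$.
It means that a transmission by $x$ makes a simultaneous transmission by $y$ fail, but not conversely.

\begin{theorem}
\label{thm:one-way}
There are two four-node networks with one-way interference with the following properties.
In each of them, some fixed schedule serves all the nodes at rate~$\frac12$.
No algorithm is stable on both against a share adversary that gives all the nodes the same rate $\rho>\frac25$.
\end{theorem}

\begin{proof}
The first network has $1\to3$ and $2\to3$.
The second has $1\to3$, $2\to4$ and an ordinary edge $\{3,4\}$.
Both underlying graphs are bipartite, so alternating between the two sides gives rate~$\frac12$.

Let the adversary inject the full shares at the beginning of every window, in the same way in both networks, and suppose that an algorithm is stable in both.
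Nodes $1$ and $2$ never fail, so they act identically in the two executions.
Let $X_1$ and $X_2$ be the sets of rounds, among the first~$t$, in which they transmit.
Each has at least $\rho t-\cO(1)$ elements.
Stability of node $3$ in the first network gives $|X_1\cup X_2|\le(1-\rho)t+\cO(1)$.
Hence $|X_1\cap X_2|\ge(3\rho-1)t-\cO(1)$.

In the second network, neither $3$ nor $4$ succeeds in a round of $X_1\cap X_2$, and at most one of them succeeds in any other round.
So $2\rho\le1-(3\rho-1)$, which means $\rho\le\frac25$.
\end{proof}

Let $\chi^*(G)$ denote the fractional chromatic number of~$G$.
Lund and Yannakakis~\cite{LY94} proved that, for some $\delta>0$, it cannot be approximated within the factor $n^\delta$ in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}
\label{thm:np}
Suppose that an algorithm has latency polynomial in $n$ and $w$ against all admissible share adversaries on all conflict graphs, and that its local computation in round $t$ takes time polynomial in $n$, $w$ and~$t$.
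Then $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{proof}
Let $p=p(n,w)$ be a positive integer-valued polynomial that bounds the latency.
Given $G$, for each $w=2,\ldots,n$, simulate $2p$ rounds with one packet injected into every node in rounds $1,w+1,2w+1,\ldots$.
Let $w_0$ be the least $w$ for which every node has at least $p/w$ successes.

The adversary is admissible when $w\ge\chi^*(G)$, so $w_0$ exists and $w_0\le2\chi^*(G)$.
Conversely, for $w=w_0$, the $2p$ sets of successful nodes, each with the weight $w_0/p$, form a fractional coloring.
So $\chi^*(G)\le2w_0$, and we have approximated $\chi^*(G)$ within a constant factor.
\end{proof}

\paragraph{A lower bound.}

The next proof builds graphs whose two halves have to exchange nearly $n^2$ bits in order to find a schedule.
They can do so only through collisions in a few fully loaded cliques.

\begin{theorem}
\label{thm:quadratic}
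For every algorithm and every sufficiently large $n$, there are a conflict graph on $n$ nodes and an admissible share adversary with $w\le\lg n$ for which packet latency is $\Omega(n^2/\log^4n)$.
\end{theorem}

\begin{proof}
Let $g\ge3$, $k=2^g$ and $w=g+1$.
The \emph{core} consists of a node $z$ and nodes $c_{p,\beta}$, for $1\le p\le2g$ and $\beta\in\{0,1\}$.
Each set $\{z,c_{p,0},c_{p,1}\}$ is a triangle.

A set $X\subseteq\{0,1\}^g\times\{0,1\}^g$ determines a \emph{wing}.
For every $a\in\{0,1\}^g$, the wing has a clique $\{u_a,u_{a,1},\ldots,u_{a,g}\}$ and a clique $\{v_a,v_{a,1},\ldots,v_{a,g}\}$.
The node $u_{a,p}$ is adjacent to $c_{p,a_p}$, and $v_{a,p}$ is adjacent to $c_{g+p,a_p}$.
The nodes $u_a$ and $v_b$ are adjacent exactly when $(a,b)\notin X$.

The graph $G(X,Y)$ consists of the core and two disjoint wings, one for $X$ and one for~$Y$.
It has $1+4g+4kw$ nodes, whose names do not depend on $X$ and~$Y$.
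We take the largest $g$ for which this number is at most $n$, and add isolated nodes that get no packets.
Then $n=\Theta(kg)$ and $w\le\lg n$.

In rounds $1,w+1,2w+1,\ldots$, the adversary injects $w-2$ packets into $z$ and one packet into every other node of the core and the wings.
The $2g$ triangles and the $4k$ listed cliques of the wings are called \emph{tight}.
Each of them receives $w$ packets per window.

Call $X$ \emph{symmetric} if $(a,b)\in X$ implies $(\bar a,\bar b)\in X$, where the bar flips all bits.
We claim that the adversary is admissible when $X$ and $Y$ are symmetric and have a common element $(a,b)$.
To see this, we exhibit $w$ independent sets.
\begin{itemize}
\item
The first set contains $c_{p,a_p}$ and $c_{g+p,b_p}$ for all $p\le g$.
In each wing, it contains $u_a$ and~$v_b$, one node $u_{a',p}$ with $a'_p\ne a_p$ for each $a'\ne a$, and one node $v_{b',p}$ with $b'_p\ne b_p$ for each $b'\ne b$.
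\item
The second set is obtained in the same way from $(\bar a,\bar b)$. It is disjoint from the first one.
\item
Each of the other $w-2$ sets contains $z$ and one of the $w-2$ remaining nodes of every tight clique of the wings.
The remaining nodes $u_{a'}$ go to the third set and the remaining nodes $v_{b'}$ go to the fourth.
\end{itemize}
Every node is covered as many times as its share, which proves the claim.

Suppose that latency is at most an integer $R\ge1$ in all these admissible instances.
Put
\[
T=R+w\bigl((2g+4k)R+1\bigr),\qquad M=(4g+1)R+1 .
\]
In an admissible instance, the packets injected in the first $T-R$ rounds are delivered by round~$T$.
This gives the following properties of the first $T$ rounds:
\begin{enumerate}
\item[(i)] each tight clique has at most $R$ rounds without a success;
\item[(ii)] the node $c_{1,0}$ succeeds in more than $(2g+4k)R$ rounds;
\item[(iii)] the core nodes have fewer than $M$ failures in total.
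\end{enumerate}
Property (iii) follows from (i), because a triangle has no success in a round in which one of its nodes fails.

The \emph{record} of an execution lists the failures of core nodes in the first $T$ rounds, ordered by round and name, and is cut off after $M$ entries.
An entry gives the round, the node, and two bits that tell whether the node had a transmitting neighbor in the first wing and in the second.
There are at most $(4(4g+1)T+1)^M$ records.

Let $\mathcal X$ be the family of symmetric sets with exactly $k^2/2$ elements.
It has $\binom{k^2/2}{k^2/4}\ge2^{k^2/4}$ members.
We show that the executions on $G(X,X^c)$, for $X\in\mathcal X$, have distinct records; here $X^c$ is the complement of~$X$.

Suppose that $X\ne Y$ give the same record.
Neither set contains the other, so the \emph{crossed} instances $G(X,Y^c)$ and $G(Y,X^c)$ are admissible.
We say that the four executions \emph{agree} in a round if the same core nodes transmit in all of them, and each wing of a crossed instance transmits as it does in the original instance it comes from.

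The executions agree up to and including the round of the $M$th entry, or up to round $T$ if the record is shorter.
This follows by induction on rounds.
When they agree in a round, the wing nodes get the same outcomes as in their original instances.
If this round precedes the round of the $M$th entry, then all its core failures are recorded.
So the common record determines, for each transmitting core node and each of the two wings, whether that wing interferes with the node.
Hence the core nodes get the same outcomes in all four executions, and the executions agree in the next round.

Every recorded failure therefore occurs in the crossed instances as well.
By (iii), the record has fewer than $M$ entries, so transmissions and outcomes agree in all $T$ rounds.
Thus the execution on $G(X,X^c)$ inherits (i) and (ii) from the crossed instances.
It follows that it has a round in which $c_{1,0}$ succeeds and every tight clique has a success.
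The node $z$ pauses in this round, so the successful core nodes spell a pair $(a,b)$.
In each wing, they block all the nodes $u_{a,p}$ and $v_{b,p}$, so both $u_a$ and $v_b$ succeed.
This means that $(a,b)\in X\cap X^c$, which is a contradiction.

We conclude that $M\lg(4(4g+1)T+1)\ge k^2/4$.
Either $R>k^2$, or the logarithm is $\cO(g)$.
In both cases, $R=\Omega(k^2/g^2)=\Omega(n^2/\log^4n)$.
\end{proof}

\section{An Algorithm of Polynomial Latency}
\label{sec:algorithm}

This section presents algorithm \textsc{Teach-By-Pausing}.
In its analysis, $G$ is any undirected conflict graph and the adversary is admissible.

\paragraph{Intuitions behind the design.}

Time is divided into long blocks, and every node follows the schedule of its own knowledge, one independent set per block.
No time is set aside for coordination, and the nodes are not required ever to agree.
If two neighbors collide, then either they know different facts, or both are unaware of the edge between them.
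In both cases there is something to be learned.
We arrange that a block with a collision teaches some node a new fact.
There are few facts, so there are few such blocks.

The difficulty is that a colliding node may hold just one packet.
After one success it can neither signal nor sense anything, and the adversary decides when it returns.
A dialogue that needs many packets could be broken off infinitely often, each time wasting rounds of a fully loaded neighbor.
For this reason, colliding nodes keep colliding, which preserves their packets, and they signal by \emph{pausing}.
In the round assigned to a fact, the nodes that know it pause.
A node that succeeds in this round concludes that a neighbor knows the fact.

A block has to be long enough to go through all the relevant facts, and their number is unknown.
So each node lengthens its blocks after sufficiently many of them have had collisions.

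\paragraph{Frames, blocks and labels.}

\emph{Frame}~$j$ consists of rounds $2j-1$ and~$2j$.
It has \emph{level} $\ell\ge1$ if $j$ is an odd multiple of $2^{\ell-1}$.
Define
\[
F_\ell=(4n)^\ell,\qquad B_\ell=4n^2\,2^\ell F_\ell .
\]
The $b$th \emph{block of level $\ell$} consists of the rounds from $(b-1)B_\ell+1$ to $bB_\ell$.
Since $B_\ell$ divides $B_{\ell+1}$, blocks of different levels are nested.

A block of level $\ell$ contains $2n^2F_\ell$ frames of level~$\ell$.
We divide these frames, in their order, into $n$ \emph{segments}, and each segment into $n$ \emph{passes} of $2F_\ell$ frames.
The frames of a pass have the \emph{labels}
\[
\textsf{teach }\varphi_1,\ \textsf{drop }\varphi_1,\ \ldots,\ \textsf{teach }\varphi_{F_\ell-1},\ \textsf{drop }\varphi_{F_\ell-1},\ \textsf{blank},\ \textsf{blank}.
\]
The exception is the very last frame of the $x$th segment, which has the label $\textsf{name }x$.
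The level and the label of a frame depend only on $n$ and the frame's number.

\paragraph{Details of implementation.}

A node $x$ has a \emph{level}, initially~$1$, and works in the blocks of its level.
Its knowledge is denoted by~$K_x$.
It obeys the following five rules.

\begin{description}
\item[\rm\emph{Checkpoints.}]
The first round of each block of $x$ is a \emph{checkpoint}.
Just before it, $x$ adds to $K_x$ the facts learned in its previous block, and then revises~$K_x$.
The set $K_x$ changes at no other time.
If the block has number $b$, the node belongs to the term $S_b$ of the schedule of $K_x$, and it has a packet, then it becomes \emph{active}.
It remains active until it \emph{quits}, or a success leaves it without packets, or the block ends.
Only active nodes transmit.

\item[\rm\emph{Transmitting.}]
An active node transmits in every round, with one exception.
If $x$ fails in the first round of a frame of its own level, then it pauses in the second round in these cases:
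\begin{itemize}
\item the label is $\textsf{teach }\varphi$ and $\varphi\in K_x$;
\item the label is $\textsf{drop }\varphi$ and $\varphi\notin K_x$;
\item the label is $\textsf{name }x$, in which case $x$ also quits.
\end{itemize}

\item[\rm\emph{Learning.}]
If $x$ fails in the first round of a frame of its own level and succeeds in the second, then it quits.
If the label is $\textsf{teach }\varphi$, then $x$ \emph{learns}~$\varphi$.
If the label is $\textsf{name }y$, then $x$ learns the edge $\{x,y\}$.

\item[\rm\emph{Changing levels.}]
A block of $x$ is \emph{bad} if a transmission of $x$ fails in it.
After its $2nF_\ell$th bad block of level~$\ell$, the node moves to level $\ell+1$.
It stays inactive until a block of that level begins.

\item[\rm\emph{Choosing packets.}]
Let $\lambda_x(t)$ be the service rate of $x$ computed at its latest checkpoint not after round~$t$.
Let $\lambda_f(t)$ be the part $\lambda_{x,k}$ then assigned to a flow~$f$, or $0$ if $f$ had not reached~$x$.
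The node keeps a first-in first-out queue for each flow, and a \emph{credit}, initially~$0$.
It transmits from a nonempty queue of largest credit.
After step (2) of every round~$t$, whether the node is active or not, the credit of $f$ is increased by $\lambda_f(t)$, and it is decreased by~$1$ if a packet of $f$ has just succeeded.
The credit is then reset to $0$ if it is negative or the queue of $f$ is empty.
\end{description}

The credits resemble the counters of deficit round robin~\cite{SV96}, and they matter only when $m>1$.
This completes the description of the algorithm.

\paragraph{The number of collisions.}

We begin by showing that what the nodes learn is correct, whatever the levels of their neighbors.

\begin{lemma}
\label{lem:sound}
Every fact that a node knows or learns is true.
\end{lemma}

\begin{proof}
We use induction on rounds.
The bits of a node's own log are true facts.
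Suppose that $x$ learns a fact in a frame.
Since $x$ failed in the first round, some neighbor $y$ transmitted in that round.
Conflicts are symmetric, so $y$ failed too and kept its packet.
Since $x$ succeeded in the second round, $y$ must have paused by the rule for transmitting.
If the label is $\textsf{teach }\varphi$, then $\varphi\in K_y$, and $\varphi$ is true by induction.
If the label is a name, then it is the name of~$y$, and $\{x,y\}$ is an edge.
\end{proof}

So Lemma~\ref{lem:logs} and its consequences apply throughout the execution.
The next lemma is the main step of the analysis.
It makes no assumption about how many packets the colliding nodes hold.

\begin{lemma}
\label{lem:progress}
Let $F_\ell>F$.
Suppose that a block of level $\ell$ contains a failure, and that all the failures in it are by nodes of level~$\ell$.
Then some node $y$ learns in this block a fact that is not in~$K_y$.
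\end{lemma}

\begin{proof}
Call an edge of $G$ \emph{live} in a frame of this block if both its ends are active when the frame begins.
Every failure is caused by a live edge, and only ends of live edges can quit.
Both ends of a live edge fail in the first round of the frame.
So they have level~$\ell$, and they have been active since the block began.
Hence the set of live edges can only shrink during the block.

An end of a live edge can succeed only in the second round of a frame, when the other end pauses.
The frame then has level $\ell$, and the successful node quits.
So an edge stops being live only because one of its ends quits.
Nobody quits in a blank frame or in a frame of another level.

Suppose, to arrive at a contradiction, that nobody learns a new fact.
Then nobody quits in a frame $\textsf{teach }\varphi$ either.
Indeed, such a node transmitted in the second round, so it did not know $\varphi$, and it learns~$\varphi$.

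No edge at a node $x$ is live after the frame $\textsf{name }x$, and the last frame of the block is not of level~$\ell$.
So there is a last frame $j$ with a live edge, and every edge live in $j$ has an end that quits in~$j$.
There are two cases.

\emph{Frame $j$ has the label $\textsf{\upshape drop }\varphi$.}
Take a live edge $\{x,y\}$ such that $x$ quits.
The node $x$ succeeds, so $y$ pauses.
This means that $\varphi\notin K_y$ and that $y$ does not quit.
Then all the active neighbors of $y$ quit in frame~$j$, so they all transmit in its second round, so they all know~$\varphi$.
The same edges were live in the preceding frame $\textsf{teach }\varphi$.
In the second round of that frame, $y$ transmitted and all its active neighbors paused.
Thus $y$ learned $\varphi$, which is a contradiction.

\emph{Frame $j$ has the label $\textsf{\upshape name }x$.}
Both ends of a live edge that avoids $x$ would fail twice, and neither would quit.
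So all the live edges contain~$x$.
Let $\{x,y\}$ be one of them.
Then $x$ is the only active neighbor of~$y$, so $y$ succeeds and learns the edge $\{x,y\}$.
By our assumption, this edge is already in~$K_y$.

At most $n-2$ nodes quit before frame~$j$.
So the $x$th segment has a pass in which nobody quits at a \textsf{teach} or \textsf{drop} label.
Knowledge is fixed during the block, so the later passes of this segment repeat that pass.
It follows that $x$ was the only active neighbor of $y$ already in that pass.

Consider any fact $\varphi$ among $\varphi_1,\ldots,\varphi_F$; the pass includes its two labels because $F\le F_\ell-1$.
If $\varphi\in K_x\setminus K_y$, then $y$ would have quit at $\textsf{teach }\varphi$.
If $\varphi\in K_y\setminus K_x$, then $y$ would have quit at $\textsf{drop }\varphi$.
Therefore $K_x=K_y$.
The two nodes follow the same schedule and both are active in this block, so they lie in one independent set of $G_{K_y}$.
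This contradicts the presence of the edge $\{x,y\}$ in~$K_y$.
\end{proof}

Let $L$ be the least level with $F_L>F$.
Put
\[
B=B_L,\qquad Z=nF_LB .
\]

\begin{lemma}
\label{lem:levels}
No node exceeds level~$L$.
Each node has at most $4nF_L$ bad blocks and at most $4Z$ failures.
Moreover, $Z=\cO(n^9m^3\log^7w)$.
\end{lemma}

\begin{proof}
Consider any initial part of the execution in which no node has a level above~$L$.
The number of bad blocks at the levels below~$L$, summed over all the nodes, is at most
\[
n\sum_{\ell<L}2nF_\ell<\frac{2n^2F_L}{4n-1}<nF_L .
\]
Each of them lies within one block of level~$L$.
By Lemma~\ref{lem:progress}, any other complete block of level $L$ that contains a failure adds a new fact to the knowledge of some node.
This happens at most $nF<nF_L$ times.
So fewer than $2nF_L$ complete blocks of level $L$ contain a failure, and no node ever leaves level~$L$.
A node then has at most $\sum_{\ell\le L}2nF_\ell\le4nF_L$ bad blocks, each of at most $B$ rounds.

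By the choice of $L$, we have $(4n)^L=F_L\le4nF=\cO(n^3mH^3)$.
If $L\ge3$, then $8^{L-3}\le(4n)^{L-3}=\cO(mH^3)$.
So $2^L=\cO(mH)$ in any case, and $Z=4n^3\,2^LF_L^2=\cO(n^9m^3H^7)$.
\end{proof}

\paragraph{The performance of algorithm \textsc{Teach-By-Pausing}.}

Fix a node~$x$.
Its consecutive checkpoints are at most $B$ rounds apart, also when it changes its level, because blocks are nested.
We partition time into \emph{epochs}.
An epoch begins in round~$1$, and at every checkpoint at which the level of $x$, the set $K_x$ or the number $m_x$ differs from its value at the previous checkpoint.
The rates $\lambda_x(t)$ and $\lambda_f(t)$ are constant within an epoch.
There are at most $L+F+m\le3F_L$ epochs.

We say that $x$ is \emph{busy} in a round if it holds a packet after step (2) of this round.
A flow is busy at $x$ if $x$ then holds a packet of this flow.

\begin{lemma}
\label{lem:service}
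Let $J$ be an interval of rounds.
\begin{enumerate}
\item[\rm(a)] If $x$ is busy throughout $J$, then it has at least $\sum_{t\in J}\lambda_x(t)-12Z$ successes in~$J$.
\item[\rm(b)] If a flow $f$ is busy at $x$ throughout $J$, then at least $\sum_{t\in J}\lambda_f(t)-13Z$ of its packets leave $x$ in~$J$.
\end{enumerate}
\end{lemma}

\begin{proof}
The part of $J$ that lies in one epoch consists of some number $c$ of consecutive whole blocks of $x$ and at most $2B$ other rounds.
By Lemma~\ref{lem:schedule}, the node is scheduled in at least $\lambda_xc-(n+1)$ of these blocks.
It is active at the start of each scheduled block.
Unless the block is bad, the node never pauses or quits in it, so it succeeds in every round.
Hence the number of successes falls short of $\sum_{t\in J}\lambda_x(t)$ by at most $(n+3)B$ per epoch and $B$ per bad block.
The total is at most $3F_L(n+3)B+4nF_LB\le12Z$, which proves (a).

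Let $C(t)$ be the sum of the credits at $x$ after round~$t$, with $C(0)=0$.
We always have $C(t)\le C(t-1)+\lambda_x(t)$.
If $C(t-1)\ge m$, then the largest credit is at least~$1$ and belongs to a nonempty queue.
In that case, a success in round $t$ gives $C(t)\le C(t-1)+\lambda_x(t)-1$.

Suppose that $C(t)\ge m$, and let $s<t$ be the largest number with $C(s)<m$.
Then $C(s+1)\le m+1$, and the node is busy in rounds $s+2,\ldots,t$.
Part (a) gives $C(t)\le m+1+12Z\le13Z$.
So no credit ever exceeds~$13Z$.

While $f$ is busy, a reset can only raise its credit.
The credit of $f$ at the end of $J$ is therefore at least $\sum_{t\in J}\lambda_f(t)$ minus the number of its successes in~$J$.
This proves (b).
\end{proof}

The next lemma shows that delays add up along a route.
It is essential here that demands are computed from injection times, so that delays at earlier nodes do not inflate them.

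\begin{lemma}
\label{lem:delay}
Suppose that every packet of a flow $f$ reaches $x$ within $\Delta$ rounds of its injection, for an integer $\Delta\ge0$.
Then every packet of $f$ leaves $x$ within $\Delta+45wZ$ rounds of its injection.
\end{lemma}

\begin{proof}
Say that a packet of $f$ is \emph{due} exactly $\Delta$ rounds after its injection.
Let $N(I)$ be the number of packets due in an interval~$I$.
If $I$ ends before a checkpoint~$c$, then all these packets have reached $x$ before round~$c$.
So (\ref{eq:conform}) gives
\begin{equation}
\label{eq:due}
N(I)\le\lambda_f(c)\,(|I|+2^H).
\end{equation}
This also holds if $f$ has not reached $x$ before $c$, as then $N(I)=0$.

Consider a packet $P$ that is due in round $t_0$ and is still at $x$ at the end of a round $t_1\ge t_0$.
Define
\[
\nu=\max_{I\subseteq[1,t_0]}\frac{N(I)}{|I|+2^H}\, .
\]
The packet $P$ alone shows that $\nu\ge1/(1+2^H)\ge1/(2w)$.
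By (\ref{eq:due}), we have $\lambda_f(c)\ge\nu$ at every checkpoint $c>t_0$.
The first such checkpoint comes by round $t_0+B$, so
\begin{equation}
\label{eq:after}
\sum_{t=t_0+1}^{t_1}\lambda_f(t)\ge\nu\,(t_1-t_0-B).
\end{equation}

Let $s$ be the last round, not later than the arrival of $P$ at $x$, in which $f$ is not busy at~$x$.
It exists because no flow is busy in round~$1$.
Packets of $f$ keep their order along the route.
So those that leave $x$ in rounds $s+1,\ldots,t_1$ precede~$P$, and they arrived in round $s$ or later.
All of them are due in $[s,t_0]$.
By Lemma~\ref{lem:service}(b),
\begin{equation}
\label{eq:served}
\sum_{t=s+1}^{t_1}\lambda_f(t)-13Z\le N([s,t_0]).
\end{equation}

To bound the right-hand side, let $I$ be the part of $[s,t_0]$ that lies in one epoch, and let $\lambda$ be the value of $\lambda_f$ in this epoch.
Split $I$ into the rounds $I'$ that precede the last checkpoint in $I$, and the remaining rounds~$I''$.
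If $I$ has no checkpoint, then $I'$ is empty.
In either case $|I''|\le B$, so $N(I'')\le\nu\,(B+2w)$.
By (\ref{eq:due}) and the definition of~$\nu$,
\[
N(I')\le\min(\lambda,\nu)\,(|I'|+2^H)\le\lambda|I'|+2w\nu .
\]
Summing over the epochs gives
\[
N([s,t_0])\le\sum_{t=s}^{t_0}\lambda_f(t)+3F_L\,\nu\,(B+4w).
\]
We combine this with (\ref{eq:after}), (\ref{eq:served}) and $\lambda_f(s)\le1$ to obtain
\[
\nu\,(t_1-t_0-B)\le1+13Z+3F_L\,\nu\,(B+4w).
\]
Dividing by $\nu\ge1/(2w)$ yields $t_1-t_0\le B+28wZ+3F_L(B+4w)\le44wZ$.
So $P$ leaves $x$ by round $t_0+45wZ$.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Let algorithm \textsc{Teach-By-Pausing} be executed on any undirected conflict graph with $n$ nodes, against any admissible adversary with window~$w$ and individual rates with denominators at most~$w$.
Suppose that routes have at most $d$ nodes and that at most $m$ routes pass through any node.
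Then packet latency and the number of packets at each node are
\[
\cO(w\,d\,n^9m^3\log^7w),
\]
and each node has $\cO(n^9m^3\log^7w)$ failed transmissions in the whole execution.
For single-hop traffic, packet latency is $\cO(w\,n^9\log^7w)$.
\end{theorem}

\begin{proof}
Fix a flow~$f$.
Lemma~\ref{lem:delay} applies at the first node of its route with $\Delta=0$.
A packet reaches the next node in the round in which it leaves the previous one.
By induction along the route, it leaves the $i$th node within $45iwZ$ rounds of its injection.
The lemma assumes nothing about the delays of other flows, so this holds however the routes overlap.

Latency is thus at most $45dwZ$.
Hence at most $\rho_f\,(45dwZ+w)$ packets of $f$ are in the network at the end of any round, and the rates of the flows through a node sum to at most~$1$.
Lemma~\ref{lem:levels} bounds $Z$ and the number of failures.
Single-hop traffic has $d=m=1$.
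\end{proof}

A \emph{leaky-bucket adversary with individual rates} has an integer burstiness $b\ge1$ and a positive real rate $\rho_f$ for each of its flows.
It injects at most $\rho_ft+b$ packets of $f$ in any $t$ consecutive rounds.

\begin{corollary}
\label{cor:bucket}
The bounds of Theorem~\ref{thm:main} hold against such an adversary in each of the following cases:
\begin{enumerate}
\item[\rm(a)] with $w=bq$, if the rates are fractions with denominators at most an integer $q\ge2$ and the vector of loads lies in $\Lambda(G)$;
\item[\rm(b)] with $w=b\lceil nm/\varepsilon\rceil$, if the vector of loads lies in $(1-\varepsilon)\Lambda(G)$ for some $0<\varepsilon<1$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), we have $\rho_fw\ge b$, so $\rho_ft+b\le\rho_f(t+w)$.
In case (b), put $q=\lceil nm/\varepsilon\rceil$ and round every rate up to a multiple of $1/q$.
Each load grows by at most $\varepsilon/n$.
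The region $\Lambda(G)$ is convex and contains $(\frac1n,\ldots,\frac1n)$, so it contains the new vector of loads.
Now case (a) applies.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Individual rational injection rates make bounded latency at full load achievable on every undirected conflict graph.
The nodes need neither a common view of the channel nor any advance knowledge of the graph or the traffic.
The outcomes of their own transmissions suffice, and the total number of collisions is polynomial in $n$, $m$ and $\log w$.

Several questions remain.
For single-hop traffic with small windows, the exponent of $n$ in the optimal latency lies between $2$ and~$9$, and we do not expect our upper bound to be tight.
The algorithm relies on a common numbering of rounds, and we do not know if polynomial latency at full load is possible without it.
Our routes are given by the adversary, and it is natural to ask for the same guarantee when the algorithm has to choose them.
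Finally, our upper bounds do not cover irrational rates at full load, and Theorem~\ref{thm:one-way} excludes one-way interference, which occurs in radio networks with hidden terminals.
It would be interesting to find the least additional feedback that allows bounded latency in these two cases.

\begin{thebibliography}{99}

\bibitem{ACR17}
L.~Anantharamu, B.~S. Chlebus, and M.~A. Rokicki.
Adversarial multiple access channels with individual injection rates.
\emph{Theory of Computing Systems}, 61(3), 2017. arXiv:1309.6610.

\bibitem{AJS07}
M.~Andrews, K.~Jung, and A.~Stolyar.
Stability of the max-weight routing and scheduling protocol in dynamic networks and at critical loads.
In \emph{Proceedings of STOC}, 2007.

\bibitem{BKRSW01}
A.~Borodin, J.~Kleinberg, P.~Raghavan, M.~Sudan, and D.~P. Williamson.
Adversarial queuing theory.
\emph{Journal of the ACM}, 48(1), 2001.

\bibitem{BP19}
E.~Boursier and V.~Perchet.
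SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits.
In \emph{Proceedings of NeurIPS}, 2019.

\bibitem{CKP17}
K.~Censor-Hillel, S.~Khoury, and A.~Paz.
Quadratic and near-quadratic lower bounds for the CONGEST model.
In \emph{Proceedings of DISC}, 2017. arXiv:1705.05646.

\bibitem{CCGJK17}
B.~S. Chlebus, V.~Cholvi, P.~Garncarek, T.~Jurdzi\'nski, and D.~R. Kowalski.
Routing in wireless networks with interferences.
\emph{IEEE Communications Letters}, 21(9), 2017. arXiv:1808.02144.

\bibitem{CKR09}
B.~S. Chlebus, D.~R. Kowalski, and M.~A. Rokicki.
Maximum throughput of multiple access channels in adversarial environments.
\emph{Distributed Computing}, 22(2), 2009. arXiv:1801.00194.

\bibitem{CKR12}
B.~S. Chlebus, D.~R. Kowalski, and M.~A. Rokicki.
Adversarial queuing on the multiple access channel.
\emph{ACM Transactions on Algorithms}, 8(1), 2012.

\bibitem{CGJK20}
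V.~Cholvi, P.~Garncarek, T.~Jurdzi\'nski, and D.~R. Kowalski.
Optimal packet-oblivious stable routing in multi-hop wireless networks.
In \emph{Proceedings of SIROCCO}, 2020. arXiv:1909.12379.

\bibitem{DBL13}
K.~R. Duffy, C.~Bordenave, and D.~J. Leith.
Decentralized constraint satisfaction.
\emph{IEEE/ACM Transactions on Networking}, 21(4), 2013. arXiv:1103.3240.

\bibitem{GJK18}
P.~Garncarek, T.~Jurdzi\'nski, and D.~R. Kowalski.
Local queuing under contention.
In \emph{Proceedings of DISC}, 2018.

\bibitem{HLR96}
J.~H\aa stad, T.~Leighton, and B.~Rogoff.
Analysis of backoff protocols for multiple access channels.
\emph{SIAM Journal on Computing}, 25(4), 1996.

\bibitem{JW10}
L.~Jiang and J.~Walrand.
A distributed CSMA algorithm for throughput and utility maximization in wireless networks.
\emph{IEEE/ACM Transactions on Networking}, 18(3), 2010.

\bibitem{Kes12}
T.~Kesselheim.
Dynamic packet scheduling in wireless networks.
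In \emph{Proceedings of PODC}, 2012. arXiv:1203.1226.

\bibitem{LY94}
C.~Lund and M.~Yannakakis.
On the hardness of approximating minimization problems.
\emph{Journal of the ACM}, 41(5), 1994.

\bibitem{PG94}
A.~K. Parekh and R.~G. Gallager.
A generalized processor sharing approach to flow control in integrated services networks: The multiple node case.
\emph{IEEE/ACM Transactions on Networking}, 2(2), 1994.

\bibitem{SST11}
D.~Shah, J.~Shin, and P.~Tetali.
Efficient distributed medium access.
arXiv:1104.2380, 2011.

\bibitem{STT11}
D.~Shah, D.~N.~C. Tse, and J.~N. Tsitsiklis.
Hardness of low delay network scheduling.
\emph{IEEE Transactions on Information Theory}, 57(12), 2011.

\bibitem{SV96}
M.~Shreedhar and G.~Varghese.
Efficient fair queuing using deficit round-robin.
\emph{IEEE/ACM Transactions on Networking}, 4(3), 1996.

\bibitem{TE92}
L.~Tassiulas and A.~Ephremides.
Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks.
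\emph{IEEE Transactions on Automatic Control}, 37(12), 1992.

\bibitem{Tij80}
R.~Tijdeman.
The chairman assignment problem.
\emph{Discrete Mathematics}, 32(3), 1980.

\end{thebibliography}

\end{document}
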